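# POSITIVE DEFINITE CODERIVATIVES AND THE MORSE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levy, Poliquin and Rockafellar characterized full stability by two coderivative conditions, of which the first is a form of positive definiteness. We determine what that condition yields alone for amenable problems. For strongly amenable problems in $n$ variables and $d\ge1$ parameters it does not imply local optimality, but it bounds the Morse index, null directions included, by $d$. For $d\le n$ the bound is attained by semialgebraic functions of class $\mathcal C^{1,\alpha}$, for every $\alpha<1$. When $d=1$ the bound holds under the hypotheses of the original theorem, without amenability. For conic problems satisfying the usual constraint qualification the condition implies quadratic growth, though not tilt stability. For fully amenable problems it is equivalent to Hölderian full stability.

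**Keywords:** Parameterized optimization, full stability, coderivative Hessians, Morse index, second-order sufficiency, amenable functions.

## 1. Introduction

A proper, lower semicontinuous (lsc) function $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ defines the family of problems

$$\mathcal P(u,v)\qquad\text{minimize } f(x,u)-\langle v,x\rangle\text{ over }x\in\mathbb R^n.$$

Fix a stationary point $\bar x$ of $\mathcal P(\bar u,\bar v)$, so that $\bar v\in\partial_xf(\bar x,\bar u)$. Let $M_\delta(u,v)$ be the set of minimizers subject to $|x-\bar x|\le\delta$. The point $\bar x$ is *fully stable* if, for some $\delta>0$, the mapping $M_\delta$ is single-valued and Lipschitz near $(\bar u,\bar v)$, takes the value $\bar x$ there, and comes with a Lipschitz minimum value.

Under prox-regularity and a constraint qualification, Levy, Poliquin and Rockafellar [1; Thm. 2.3] proved that full stability is equivalent to the pair of conditions

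- **(a)** $(x',u')\in D^*(\partial_xf)(\bar x,\bar u\,|\,\bar v)(v'),\ v'\ne0\ \Longrightarrow\ \langle x',v'\rangle>0$;
- **(b)** $(0,u')\in D^*(\partial_xf)(\bar x,\bar u\,|\,\bar v)(0)\ \Longrightarrow\ u'=0$.

For $f\in\mathcal C^2$, condition (a) says that $\nabla^2_{xx}f(\bar x,\bar u)$ is positive definite. In general, (b) says that the graph of $\partial_xf(\cdot,u)$ moves in a Lipschitzian way with $u$. One might therefore expect (a) to account for optimality, with (b) needed only for the Lipschitz estimate in $u$. In [1], condition (a) is described as sufficient for optimality "at least in combination with (b)". We ask how much survives when (b) is dropped. The answer involves the following quantity.

**Definition 1.1** (index). *The index* $\operatorname{ind}\bar x$ *is the largest dimension of a $\mathcal C^1$ submanifold $S$ through $\bar x$ such that*
$$f(x,\bar u)\le f(\bar x,\bar u)+\langle\bar v,x-\bar x\rangle+o(|x-\bar x|^2)\quad\text{for }x\in S.$$

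If $f(\cdot,\bar u)$ is $\mathcal C^2$, this is the number of nonpositive eigenvalues of its Hessian at $\bar x$.

We show that for strongly amenable $f$, each parameter can conceal one such eigenvalue from (a), and no more than one. With $d=n$, a strict local maximizer and a Hölderian fully stable minimizer can have the same coderivative. No other test on that coderivative can then repair the failure. More survives in smaller classes: (a) gives quadratic growth for conic problems, and Hölderian full stability for fully amenable ones.

The case without parameters is the tilt stability theorem of Poliquin and Rockafellar [2]. Full stability has been expressed in terms of problem data under nondegeneracy assumptions in [3] and [4]. The closest work is that of Mordukhovich and Nghia [5], who introduced Hölderian full stability and characterized it without (b). Their criterion requires uniform positive definiteness at all nearby points, for each fixed $u$. Their criteria at the reference point, and the extensions in [6], retain (b). Benko and Rockafellar [7] obtain stability without (b) from strong variational sufficiency, which already entails optimality. We know of no earlier determination of the consequences of (a) alone when (b) fails.

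Our proofs use Moreau envelopes, as in [8] and [1; §5]. The almost everywhere differentiability that we need is close to a theorem of Ross and Witt Nyström [9]. Passing from Hessian inequalities that hold almost everywhere to conclusions at a given point, through Jensen's lemma, is a standard device of viscosity theory [10].

One case is not settled here. For prox-regular functions that are not strongly amenable, we prove the index bound only when (b) fails in at most one parameter direction.

## 2. Main Results

Subgradients and normal cones are the general (limiting) ones of [11] unless called regular. With $\Gamma=\operatorname{gph}\partial_xf$, the coderivative in (a) and (b) is defined by

$$(x',u')\in D^*(\partial_xf)(\bar x,\bar u\,|\,\bar v)(v')\iff(x',u',-v')\in N_\Gamma(\bar x,\bar u,\bar v).$$

We write **(H)** for the hypotheses of [1; Thm. 2.3]. Besides $(\bar x,\bar u,\bar v)\in\Gamma$, they are the following.

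- The constraint qualification $(0,y)\in\partial^\infty f(\bar x,\bar u)\Rightarrow y=0$ holds.
- The value $f(x,u)$ is continuous at $(\bar x,\bar u,\bar v)$ as a function on $\Gamma$.
- There are $r>0$ and a neighborhood $X\times U\times V$ of $(\bar x,\bar u,\bar v)$ such that every $(x,u,v)\in\Gamma$ in this neighborhood satisfies

$$f(\tilde x,u)\ge f(x,u)+\langle v,\tilde x-x\rangle-\tfrac r2|\tilde x-x|^2\quad\text{for all }\tilde x\in X.\tag{2.1}$$

Under (H), the set $\Gamma$ is closed near $(\bar x,\bar u,\bar v)$ by [1; Prop. 3.2].

We call $f$ *strongly amenable* if, near $(\bar x,\bar u)$ and up to an additive constant, $f=g\circ F$ with $F\in\mathcal C^2$, with $g$ proper, lsc and convex, and with

$$\zeta\in N_{\operatorname{dom}g}(F(\bar x,\bar u)),\quad\nabla_xF(\bar x,\bar u)^*\zeta=0\quad\Longrightarrow\quad\zeta=0.$$

At a stationary point this implies (H) by [1; Prop. 2.2]. Two subclasses will matter.

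- The function is *fully amenable* if $g$ can be taken piecewise linear-quadratic. This covers nonlinear programs under the Mangasarian–Fromovitz condition.
- It is *conic* if $g$ can be taken sublinear with $F(\bar x,\bar u)=0$. This is a parametric form of Shapiro's class [12]. Through $\mathcal C^2$ cone reduction [13], it covers nonlinear, second-order cone and semidefinite programs under Robinson's condition.

To measure the failure of (b), put

$$L=\operatorname{span}\{u'\mid(0,u',0)\in N_\Gamma(\bar x,\bar u,\bar v)\},\qquad k=\dim L.$$

Thus $k\le d$, and (b) means $k=0$.

**Theorem 2.1** (index bound). *Assume* (H) *and* (a). *If $f$ is strongly amenable, or if $k\le1$, then* $\operatorname{ind}\bar x\le k\le d$.

The next theorem shows that the bound cannot be lowered. Its reference point is the origin.

**Theorem 2.2** (attainment of the bound). *Let $1\le d\le n$ and $0<\alpha<1$. There is a semialgebraic $\mathcal C^1$ function $H$ on $\mathbb R^n\times\mathbb R^d$, of class $\mathcal C^{1,\alpha}$ near the origin and with $H(\cdot,0)\equiv0$, such that $f(x,u)=\varphi(x)+H(x,u)$ has the following properties.*

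(i) *If $\varphi\in\mathcal C^2$ and $\nabla\varphi(0)=0$, then $f$ is strongly amenable and*

$$D^*(\partial_xf)(0,0\,|\,0)(v')=\begin{cases}\{\nabla^2\varphi(0)v'\}\times\mathbb R^d&\text{if }v'_1=\dots=v'_d=0,\\ \emptyset&\text{otherwise.}\end{cases}\tag{2.2}$$

(ii) *If $d=n$ and $\varphi$ is any proper, lsc function that is continuously prox-regular at $0$ for the subgradient $0$, then $f$ satisfies* (H) *and* (a).

The exponent $\alpha=1$ is impossible, since (b) holds whenever $\nabla_xf$ is Lipschitz [11; 9.40].

**Corollary 2.3** (exact number of parameters). *Let $\varphi\in\mathcal C^2$ have a critical point of index $j\ge1$. The least $d$ for which $\varphi=f(\cdot,\bar u)$, with $f$ strongly amenable and satisfying* (a) *at that point, is $j$.*

**Proof.** Theorem 2.1 gives $d\ge j$. Choose orthonormal coordinates centered at the point, with the last $n-j$ axes spanning the positive eigenspace of the Hessian. Then (2.2) with $d=j$ gives (a). $\square$

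Say that *uniform growth* holds if (2.1) is valid on some neighborhood with $-r$ replaced by a positive constant. Under (H), the results of [5], restated in part in [6; Lemma 5.1], show that uniform growth is equivalent to each of the following.

- *Hölderian full stability.* This is full stability with the estimate on $M_\delta$ weakened to
$$|M_\delta(u,v)-M_\delta(\tilde u,\tilde v)|\le\kappa\,(|u-\tilde u|^{1/2}+|v-\tilde v|).$$
- *Uniform positive definiteness.* For some $\mu>0$ and all $(x,u,v)\in\Gamma$ near $(\bar x,\bar u,\bar v)$,
$$\langle x',v'\rangle\ge\mu|v'|^2\quad\text{for every regular normal }(x',-v')\text{ to }\operatorname{gph}\partial_xf(\cdot,u)\text{ at }(x,v).\tag{2.3}$$

The neighborhood condition (2.3) has no equivalent in terms of the coderivative at the reference point.

**Corollary 2.4** (limit of pointwise tests). *Within the strongly amenable class with $d=n$, the mapping $D^*(\partial_xf)(\bar x,\bar u\,|\,\bar v)$ does not determine whether $\bar x$ is locally optimal, whether it is tilt stable, or whether it is Hölderian fully stable.*

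**Proof.** By (2.2), the functions $\pm|x|^2+H(x,u)$ have the same coderivative. With the minus sign, $0$ is a strict maximizer for $u=0$. With the plus sign uniform growth holds, because the function $H$ built in §5 is $\mathcal C^2$ in $x$ with $\nabla^2_{xx}H\to0$ at the origin. $\square$

The two subclasses behave better.

**Theorem 2.5** (conic case). *If $f$ is conic and* (a) *holds at the stationary point $\bar x$, then for some $\mu>0$ and all $x$ near $\bar x$,*
$$f(x,\bar u)\ge f(\bar x,\bar u)+\langle\bar v,x-\bar x\rangle+\mu|x-\bar x|^2.$$

This conclusion cannot be strengthened to tilt stability, that is, to single-valued Lipschitz behavior of $M_\delta(\bar u,\cdot)$.

**Example 2.6** (failure of tilt stability). *For all large $K$, the conic function*
$$f(x_1,x_2,u)=Kx_1^2+\tfrac18x_2^2+\big|(x_1^2-x_2^2,\ 3x_1^2,\ u+x_1x_2)\big|$$
*satisfies* (a) *at the origin. Yet for each $\delta>0$, the set $M_\delta(0,(v_1,0))$ has at least two points for all small $v_1\neq0$.*

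**Theorem 2.7** (fully amenable case). *If $f$ is fully amenable, then* (a) *holds at the stationary point $\bar x$ if and only if $\bar x$ is Hölderian fully stable.*

No nondegeneracy or constant rank condition is assumed in Theorem 2.7, and (b) can fail in its setting. For instance, $\frac12x^2+\max\{0,u_1x-u_2\}$ has uniform growth. Its minimizer is $u_2/u_1$ when $u_1>0$ and $-u_1^2\le u_2\le0$, so it is not Lipschitz in $u$.

The theorems and the example are proved in §5.

## 3. Envelopes Under the Constraint Qualification

Assume (H) throughout §§3–4. After a translation and the subtraction of an affine function, we have $(\bar x,\bar u,\bar v)=0$ and $f(0,0)=0$. The three composite classes are preserved, since a linear term can be made an extra component of $F$ that enters $g$ additively.

If $f$ is strongly amenable, then by [1; (2.13), (2.14)] there is a constant $c$ such that every $(x,u,v)\in\Gamma$ near the origin has a *multiplier* $\zeta$ with

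$$\zeta\in\partial g(F(x,u)),\qquad v=\nabla_xF(x,u)^*\zeta,\qquad|\zeta|\le c.\tag{3.1}$$

Put $y=\nabla_uF(x,u)^*\zeta$. After we enlarge $r$ and shrink the neighborhoods, the convexity of $g$ and Taylor's formula extend (2.1) to

$$f(\tilde x,\tilde u)\ge f(x,u)+\langle v,\tilde x-x\rangle+\langle y,\tilde u-u\rangle-\tfrac r2\big(|\tilde x-x|^2+|\tilde u-u|^2\big)\tag{3.2}$$

for all $(\tilde x,\tilde u)\in X\times U$.

Multiplying $f$ by a positive constant changes none of our hypotheses or conclusions, so in all cases we take $r=\frac12$. Fix $\delta>0$ such that the closed $\delta$-ball lies in $X$, and define

$$e(z,u)=\min_{|x|\le\delta}\big\{f(x,u)+\tfrac12|x-z|^2\big\}.$$

**Proposition 3.1** (parameterization of the graph). *On a product $W$ of open balls around the origin, $e$ is continuous and has a continuous partial gradient $w=\nabla_ze$, with $w(0,0)=0$. Moreover:*

(i) *Near the origin, $(x,u,v)\in\Gamma$ if and only if $v=w(x+v,u)$. In that case $e(x+v,u)=f(x,u)+\frac12|v|^2$.*

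(ii) *Each mapping $w(\cdot,u)$ is Lipschitz with constant $1$.*

(iii) *If $f$ is strongly amenable, then $w$ is differentiable in $(z,u)$ almost everywhere.*

**Proof.** Let $(x,u,v)\in\Gamma\cap(X\times U\times V)$ with $|x|\le\delta$, and let $z=x+v$. For $|\tilde x|\le\delta$ and any $\tilde z$, write $a=\tilde x-x$ and $b=\tilde z-z$. Then (2.1) gives

$$f(\tilde x,u)+\tfrac12|\tilde x-\tilde z|^2\ge f(x,u)+\tfrac12|v|^2+\langle v,b\rangle+\tfrac14|a-2b|^2-\tfrac12|b|^2.\tag{3.3}$$

Taking $b=0$ shows that $x$ is the only minimizer in the definition of $e(z,u)$. This applies in particular at the origin.

We can therefore apply [1; Prop. 3.5] to $f+\frac12|x|^2$, with $z$ as the tilt. It says that $e$ is Lipschitz near the origin, and that minimizers exist and tend to $0$ as $(z,u)\to0$. For small $(z,u)$, every minimizer $x$ thus has $(x,u,z-x)\in\Gamma\cap(X\times U\times V)$, and so is unique.

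Set $w(z,u)=z-x$. This is continuous, because the minimizer is unique in a compact ball, $f$ is lsc and $e$ is continuous. Assertion (i) follows.

Minimizing (3.3) over $\tilde x$, and using $\tilde x=x$ for the opposite bound, gives

$$|e(\tilde z,u)-e(z,u)-\langle w(z,u),\tilde z-z\rangle|\le\tfrac12|\tilde z-z|^2.$$

Hence $w=\nabla_ze$, and both functions $\frac12|\cdot|^2\pm e(\cdot,u)$ are convex. This yields (ii).

In the strongly amenable case, the same computation based on (3.2) gives

$$e(\tilde z,\tilde u)\ge e(z,u)+\langle w(z,u),\tilde z-z\rangle+\langle y,\tilde u-u\rangle-\tfrac12|(\tilde z-z,\tilde u-u)|^2.$$

So $e+\frac12|(z,u)|^2$ is convex on $W$ and has $(w+z,y+u)$ as a subgradient. By the theorem of Alexandrov and Mignot, the subgradient mapping of a convex function is differentiable almost everywhere in the interior of its domain [11; 12.66, 13.51]. This proves (iii). $\square$

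By (i), the sets $\Gamma$ and $\operatorname{gph}w$ differ locally by an invertible linear change of variables. At corresponding points,

$$(p,u',-\eta)\in N_{\operatorname{gph}w}\iff(p,u',-(\eta-p))\in N_\Gamma.\tag{3.4}$$

By (ii), the matrix $A(z,u)=\nabla_zw(z,u)$ exists and is symmetric almost everywhere, with $|A|\le1$.

## 4. Coderivative Analysis Without Condition (b)

Normals at nearby points can escape condition (a) in the limit, if their $u'$ components blow up relative to the other components. We first isolate normals for which this cannot happen. Put

$$G_u=\operatorname{gph}w\cap\big(\mathbb R^n\times(u+L)\times\mathbb R^n\big).$$

**Lemma 4.1** (uniform positivity on sections). *Under* (a), *there is $\varepsilon\in(0,1]$ such that, after shrinking $W$, every $(z,u)\in W$ satisfies*
$$(p,0,-\eta)\in N_{G_u}(z,u,w(z,u)),\quad|\eta|=1,\quad|p|\le2\quad\Longrightarrow\quad\langle p,\eta\rangle\ge\varepsilon.$$

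**Proof.** By (3.4) and the definition of $L$, no unit vector $u'\in L^\perp$ has $(0,u',0)$ normal to $\operatorname{gph}w$ at the origin. Limits of normals are normals, so the same is true at all nearby points. This is the qualification needed for the intersection rule [11; 6.42]. Hence each normal $(p,0,-\eta)$ to $G_u$ gives a normal $(p,u',-\eta)$ to $\operatorname{gph}w$ with $u'\in L^\perp$.

If the lemma failed, there would be such normals $(p^\nu,u'^\nu,-\eta^\nu)$, at points tending to the origin, with $p^\nu\to p$, $\eta^\nu\to\eta$, $|\eta|=1$ and $\langle p,\eta\rangle\le0$. The sequence $u'^\nu$ is bounded, for otherwise division by $|u'^\nu|$ would produce a normal of the kind just excluded.

Pass to a convergent subsequence. By (3.4) we obtain $(p,u',-v')\in N_\Gamma(0)$ with $v'=\eta-p$. Here $v'\ne0$ because $\langle v',\eta\rangle\ge1$, while $\langle p,v'\rangle=\langle p,\eta\rangle-|p|^2\le0$. This contradicts (a). $\square$

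**Proposition 4.2** (eigenvalue count). *Assume* (a), *and suppose that $f$ is strongly amenable or $k\le1$. Then for almost every $(z,u)\in W$, the matrix $A(z,u)$ has at most $k$ eigenvalues in $(-\infty,\varepsilon/2]$.*

**Proof.** Suppose first that $f$ is strongly amenable, and take a point where $w$ is differentiable. If a unit vector $\eta$ is orthogonal to the subspace $\nabla_uw(z,u)L$, then $(A\eta,0,-\eta)$ is a regular normal to $G_u$. Lemma 4.1 gives $\langle A\eta,\eta\rangle\ge\varepsilon$. This holds on a subspace of codimension at most $k$, which proves the claim.

If $k=0$, the same argument applies wherever $A$ exists, since $u$ is constant on $G_u$.

There remains $k=1$ without amenability. We then have no differentiability in $u$, and replace it by an argument like that for Rolle's theorem. Suppose $A$ has two eigenvalues $\le\varepsilon/2$ on a set of positive measure. By Fubini's theorem there are $z_0$ and a line $\ell$ parallel to $L$ such that this happens at $(z_0,u)$ for uncountably many $u\in\ell$.

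Put $\theta=\varepsilon/8$. For each such $u$ choose a rational $\rho>0$ and a rational symmetric matrix $A_0$, with $|A_0-A(z_0,u)|\le\theta/2$, such that

$$|w(z,u)-w(z_0,u)-A_0(z-z_0)|\le\theta|z-z_0|\quad\text{when }|z-z_0|\le\rho.\tag{4.1}$$

Uncountably many $u$ share one pair $(\rho,A_0)$. Among them choose $u_1\ne u_2$ so close together that

$$|w(z,u)-w(z,u_1)|<\theta\rho\quad\text{on the cylinder }\{|z-z_0|\le\rho\}\times[u_1,u_2].\tag{4.2}$$

There is a two-dimensional subspace whose unit vectors satisfy $\langle A_0\eta,\eta\rangle\le\varepsilon/2+\theta$. In it choose a unit vector $\eta$ orthogonal to $w(z_0,u_2)-w(z_0,u_1)$, and define

$$\Phi(z,u)=\langle\eta,\ w(z,u)-w(z_0,u_1)-A_0(z-z_0)\rangle+2\theta|z-z_0|.$$

Replacing $\eta$ by $-\eta$ if necessary, we have $\Phi(z_0,\frac12(u_1+u_2))\le0$. By (4.1), $\Phi\ge0$ on the two ends of the cylinder. By (4.1) and (4.2), $\Phi>0$ on its side. So $\Phi$ attains its minimum over the cylinder at a relative interior point $(\hat z,\hat u)$.

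It follows that the Lipschitz function $(z,u,v)\mapsto\langle\eta,v-A_0z\rangle+2\theta|z-z_0|$ has a local minimum on $G_{\hat u}$. By [11; 8.15] there is a normal $(p,0,-\eta)$ to $G_{\hat u}$ with $|p-A_0\eta|\le2\theta$. Then $|p|\le2$ and $\langle p,\eta\rangle\le\varepsilon/2+3\theta<\varepsilon$, contrary to Lemma 4.1. $\square$

For fully amenable functions there are enough bounded normals to control every eigenvalue.

**Proposition 4.3** (piecewise linear-quadratic structure). *If $f$ is fully amenable and* (a) *holds, then $A(z,u)\succeq\mu I$ almost everywhere near the origin, for some $\mu>0$.*

**Proof.** The graph of $\partial g$ is a finite union of convex polyhedra $P_i$ [11; 12.30]. Let $S_i$ be the subspace $\mathbb R_+(P_i-P_i)$, and let $N_i$ be its projection on the first factor. Monotonicity gives $\langle a,b\rangle\ge0$ for all $(a,b)\in S_i$.

If $(0,b)$ and $(a_0,b_0)$ lie in $S_i$, then $\langle a_0,b_0+tb\rangle\ge0$ for all real $t$. Thus $(0,b)\in S_i$ implies $b\perp N_i$. Choosing a linear map $Q_i$ on $N_i$ with $(a,Q_ia)\in S_i$, we conclude that

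$$|\langle a_0,b\rangle|=|\langle a_0,Q_ia\rangle|\le C_0|a_0||a|\quad\text{for }a_0\in N_i,\ (a,b)\in S_i,\tag{4.3}$$

with $C_0$ independent of $i$.

Let $E_i$ be the set of $(z,u)\in W$ for which $(x,u,v)=(z-w,u,w)$ has a multiplier (3.1) with $(F(x,u),\zeta)\in P_i$. These sets are relatively closed, and they cover $W$ if $W$ is small. Almost every $(z,u)$ is therefore a density point of some $E_i$ and a point of differentiability of $w$. Fix such a point and a corresponding $\zeta$, and put $J=\nabla_xF(x,u)$. The tangent cone to $\Gamma$ at $(x,u,v)$ is the subspace

$$T=\{(\dot z-\dot v,\dot u,\dot v)\mid\dot v=\nabla w(z,u)(\dot z,\dot u)\}.$$

By density, every $(\dot x,\dot u,\dot v)\in T$ is a limit of difference quotients formed with points $(x^\nu,u^\nu,v^\nu)$ that come from $E_i$. Let $\zeta^\nu$ and $J^\nu$ be their multipliers and Jacobians. Since $(F(x^\nu,u^\nu)-F(x,u),\zeta^\nu-\zeta)\in S_i$, we get

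$$\nabla F(x,u)(\dot x,\dot u)\in N_i.\tag{4.4}$$

Now let $v'$ satisfy $Jv'\in N_i$. Apply (4.3) to the first term on the right of

$$\langle v',v^\nu-v\rangle=\langle Jv',\zeta^\nu-\zeta\rangle+\langle(J^\nu-J)v',\zeta^\nu\rangle.$$

In the limit this gives $|\langle v',\dot v\rangle|\le C_1|v'|\,|(\dot x,\dot u)|$ on $T$, where $C_1$ does not depend on the point. Hence there is $(x',u')$, of norm at most $C_1|v'|$, such that

$$\langle v',\dot v\rangle=\langle x',\dot x\rangle+\langle u',\dot u\rangle\quad\text{on }T.\tag{4.5}$$

Thus $(x',u',-v')$ is a regular normal to $\Gamma$. By (a) and compactness, there is $\mu\in(0,\frac12]$ such that all normals at points near the origin with $|(x',u')|\le C_1|v'|$ satisfy $\langle x',v'\rangle\ge2\mu|v'|^2$.

Given $\eta\in\mathbb R^n$, take $(\dot x,0,\dot v)=(\eta-A\eta,0,A\eta)\in T$. By (4.4) we may choose $v'=\dot x$. Then (4.5) gives $\langle\dot x,\dot v\rangle\ge2\mu|\dot x|^2$, and

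$$\langle A\eta,\eta\rangle=\langle\dot v,\dot x\rangle+|\dot v|^2\ge2\mu\big(|\dot x|^2+|\dot v|^2\big)\ge\mu|\eta|^2.\qquad\square$$

## 5. Proofs of the Main Results

The first three proofs keep the normalization of §3.

**Proof of Theorem 2.1.** Suppose a manifold $S$ as in Definition 1.1 has dimension greater than $k$. Let $T$ be its tangent space at $0$, and split $z=z_T+z_\perp$ accordingly. Testing the definition of $e$ with a point of $S$ at distance $o(|z_T|)$ from $z_T$ gives

$$e(z,0)\le o(|z_T|^2)+|z_\perp|^2.$$

Put $Q(z)=\frac\varepsilon8|z_T|^2+2|z_\perp|^2$. Then $e(\cdot,0)-Q$ has a strict local maximum at $0$.

By Fubini's theorem, there are arbitrarily small $u$ for which the conclusion of Proposition 4.2 holds at almost every $z$. Since $e$ is continuous, we can fix such a $u$ for which $e(\cdot,u)-Q$ has a local maximizer $\hat z$ near $0$. The function $\psi=e(\cdot,u)-Q-|\cdot-\hat z|^4$ is locally $\mathcal C^{1,1}$ and has a strict local maximum at $\hat z$.

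Jensen's lemma [10; Lemma A.3] applies to any semiconvex function with a strict local maximum. It says that every neighborhood of $\hat z$ contains a set of positive measure, each point of which locally maximizes some linear perturbation of $\psi$. At almost all of these points $\nabla^2\psi\preceq0$. If they are close enough to $\hat z$, this gives

$$\langle A(z,u)\eta,\eta\rangle\le\tfrac\varepsilon2|\eta|^2\quad\text{for all }\eta\in T.$$

Since $\dim T>k$, Proposition 4.2 is contradicted. $\square$

**Proof of Theorem 2.7.** Assume (a). By Propositions 3.1(ii) and 4.3, for almost every small $u$ the function $e(\cdot,u)$ is strongly convex with modulus $\mu$ on a fixed ball. By continuity this holds for every small $u$. For $(x,u,v)\in\Gamma$ and $\tilde x$ near the origin, it follows that

$$f(\tilde x,u)+\tfrac12|v|^2\ge e(\tilde x+v,u)\ge e(x+v,u)+\langle v,\tilde x-x\rangle+\tfrac\mu2|\tilde x-x|^2.$$

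By Proposition 3.1(i), this is uniform growth.

The converse is the known direction; compare [1; Prop. 4.5]. If $(x',u',-v')$ is a regular normal to $\Gamma$, then $(x',-v')$ is a regular normal to the section with $u$ fixed. The inequality in (2.3) therefore holds for it, and passing to limits gives (a). $\square$

**Proof of Theorem 2.5.** Put $Z=\partial g(0)$. By sublinearity, $g$ is the support function of $Z$, and all subgradients of $g$ lie in $Z$. Write $J=\nabla_xF(0,0)$ and $F_{xx}=\nabla^2_{xx}F(0,0)$, and let $\Lambda=\{\zeta\in Z\mid J^*\zeta=0\}$.

If quadratic growth fails, there are nonzero $x^\nu\to0$ with $f(x^\nu,0)\le|x^\nu|^2/\nu$ and $x^\nu/|x^\nu|\to\eta$. Then $\langle\zeta,F(x^\nu,0)\rangle\le|x^\nu|^2/\nu$ for every $\zeta\in Z$. Expanding to first and second order gives

$$\langle\zeta,J\eta\rangle\le0\ \text{ for }\zeta\in Z,\qquad\langle\zeta,F_{xx}[\eta,\eta]\rangle\le0\ \text{ for }\zeta\in\Lambda.\tag{5.1}$$

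For $(x,u,v)\in\Gamma$ near the origin, with multiplier $\zeta$ as in (3.1), we have

$$\langle\eta,v\rangle=\langle\zeta,J\eta\rangle+\langle\zeta,F_{xx}[x,\eta]\rangle+O(|u|)+o(|x|).$$

As $(x,u,v)\to0$, these multipliers stay bounded and all their cluster points lie in $\Lambda$. In the second term, replace $x$ by its projection on the ray $R=\mathbb R_+\eta$, at the cost of an error $O(\operatorname{dist}(x,R))$. Then (5.1) shows that, for some constant $C$,

$$\psi(x,u,v):=C\operatorname{dist}(x,R)+C|u|-\langle\eta,v\rangle\ge-o(|x|)\quad\text{on }\Gamma.$$

So $0$ is a regular subgradient at the origin of $\psi$ plus the indicator of $\Gamma$. Since $\psi$ is Lipschitz, the sum rule [11; 10.10] gives $(p,q,-\eta)\in\partial\psi(0)$ with $(-p,-q,\eta)\in N_\Gamma(0)$. The function $\psi$ is convex and vanishes on $R\times\{0\}\times\{0\}$, so $\langle p,\eta\rangle\le0$. The vectors $x'=-p$ and $v'=-\eta$ now violate (a). $\square$

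It remains to carry out the two constructions. For the first, we make a mixed second derivative tend to infinity while keeping the function convex up to a quadratic.

**Lemma 5.1** (a function of two variables). *For $0<\alpha<1$ there is a semialgebraic $\mathcal C^1$ function $h(t,u)$ on $\mathbb R^2$, smooth for $u\ne0$ and zero for $u=0$, such that:*

(i) *near the origin, $h$ is $\mathcal C^{1,\alpha}$ and $h+t^2$ is convex;*

(ii) *$h_{tt}$ is continuous and vanishes at the origin;*

(iii) *$h_t$ is smooth away from the origin, and $\partial_uh_t\to+\infty$ as $(t,u)\to0$.*

**Proof.** Choose an integer $m\ge2$ such that $\gamma=1/(2m)$ satisfies $1-3\gamma\ge\alpha$. Put $q=1+2\gamma$ and

$$\rho=(t^{2m+2}+u^{2m})^{1/(2m+2)},\qquad h^0=tu\rho^{-\gamma},\qquad h=h^0+|u|^{2-3\gamma},$$

with $h^0(0,0)=0$. The function $h^0$ is smooth away from the origin, and it is homogeneous of degree $2+\gamma$ under $(t,u)\mapsto(\tau t,\tau^qu)$. Hence it is $\mathcal C^1$, and

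$$h^0_{tt}=O(\rho^\gamma),\qquad h^0_{tu}=O(\rho^{-\gamma}),\qquad h^0_{uu}=O(\rho^{-3\gamma}).$$

This gives (ii). Near the origin we have $\rho\ge\max\{|t|,|u|\}$, so integration along segments shows that $\nabla h^0$ is Hölder continuous with exponent $1-3\gamma$. The gradient of $|u|^{2-3\gamma}$ has the same exponent.

For $u\ne0$, the Hessian of $h+t^2$ has the form

$$\begin{pmatrix}2+O(\rho^\gamma)&O(\rho^{-\gamma})\\O(\rho^{-\gamma})&(2-3\gamma)(1-3\gamma)|u|^{-3\gamma}+O(\rho^{-3\gamma})\end{pmatrix}.$$

Since $|u|^{-3\gamma}\ge\rho^{-3\gamma q}$ and $q>1$, it is positive definite for small $\rho$. A $\mathcal C^1$ function on a disc whose Hessian is positive definite off one line is convex. This completes (i).

Finally, put $a=(t/\rho)^{2m+2}$ and $b=1-a$, both in $[0,1]$. Differentiation gives $h_t=u\rho^{-\gamma}(1-\gamma a)$ and

$$\partial_uh_t=\rho^{-\gamma}\big[(1-\gamma b/q)(1-\gamma a)+ab\big]\ge\tfrac12\rho^{-\gamma},$$

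which proves (iii). $\square$

**Proof of Theorem 2.2.** Let $H(x,u)=\sum_{i=1}^dh(x_i,u_i)$.

In case (i), $f$ is the sum of the $\mathcal C^2$ function $\varphi-|x|^2$ and the function $H+|x|^2$, which is finite and convex near the origin. So $f$ is strongly amenable. In case (ii), $\partial_xf=\partial\varphi+\nabla_xH$ with $\nabla_xH$ continuous and zero at the origin, and $\partial^\infty f(0,0)=\partial^\infty\varphi(0)\times\{0\}$. Together with the local convexity of $H+|x|^2$, this gives (H).

In either case, fix $N>0$ and let $(x',u',-v')$ be a regular normal to $\Gamma$ at a point near the origin. Move within $\Gamma$ by changing $u_i$ alone, keeping $x$ and $v-\nabla_xH(x,u)$ fixed. Only the component $v_i$ of $v$ changes, and $\Delta v_i/\Delta u_i\ge N$ by Lemma 5.1(iii) if the point is close enough to the origin. The definition of a regular normal gives

$$u'_i\Delta u_i-v'_i\Delta v_i\le o(|\Delta v_i|)$$

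for both signs of $\Delta u_i$. Hence $|v'_i|\le|u'_i|/N$. As $N$ is arbitrary, every normal at the origin has $v'_1=\dots=v'_d=0$. This proves (ii).

In case (i), the mapping $\nabla_xf(\cdot,u)$ is $\mathcal C^1$, so every regular normal has $x'=\nabla^2_{xx}f(x,u)v'$. Lemma 5.1(ii) gives $x'=\nabla^2\varphi(0)v'$ in the limit. This is the inclusion "$\subset$" in (2.2).

For the reverse inclusion, take $v'$ with $v'_1=\dots=v'_d=0$ and any $u'\in\mathbb R^d$. At $x=0$ and $u=(\tau,\dots,\tau)$ with $\tau>0$, the function $f$ is $\mathcal C^2$. Put

$$v'(\tau)=v'+\frac{(u',0)}{\partial_uh_t(0,\tau)}.$$

Then $(\nabla^2_{xx}f\,v'(\tau),\,u',\,-v'(\tau))$ is a regular normal to $\Gamma$ there. It converges to $(\nabla^2\varphi(0)v',u',-v')$ as $\tau\searrow0$. $\square$

**Proof for Example 2.6.** Let $\psi(x,u)$ denote the norm in the formula for $f$. It is smooth away from the origin, and $\psi(\tau x,\tau^2u)=\tau^2\psi(x,u)$ for all real $\tau$. Subscripts $2$ and $u$ will denote derivatives in $x_2$ and $u$. We claim that away from the origin

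$$\psi_{2u}=0\quad\Longrightarrow\quad\psi_{22}\ge-\tfrac29.\tag{5.2}$$

If $x_1=0$, then $\psi=(x_2^4+u^2)^{1/2}$ is convex in $x_2$, and (5.2) holds. Otherwise scale to $x_1=1$ and write

$$t=x_2,\qquad p=\big((1-t^2)^2+9\big)^{1/2},\qquad s=u+t.$$

Then $\psi=(p^2+s^2)^{1/2}$, and

$$\psi_{2u}=\frac{p(p-sp')}{\psi^3},\qquad\psi_{22}=\frac{pp''}{\psi}+\frac{(p-sp')^2}{\psi^3},\tag{5.3}$$

where $p'=-2t(1-t^2)/p$ and $p''=-2(1-t^2)/p+36t^2/p^3$.

If $|t|\ge1$, then $p''\ge0$ and so $\psi_{22}\ge0$. If $|t|<1$, then $p''\ge-\frac23$ and $|p'|\le\frac13$. When $\psi_{2u}=0$ we have $p=sp'$, so $p/\psi\le|p'|\le\frac13$. This proves (5.2).

Let $\Sigma=\{|x|^4+u^2=1\}$. Consider the compact set of pairs $(\sigma,\eta)$ with $\sigma\in\Sigma$, $|\eta|=1$ and $\langle\nabla_x\psi_u(\sigma),\eta\rangle=0$. Where $\eta_1=0$, (5.2) gives $\frac14\eta_2^2+\langle\nabla^2_{xx}\psi(\sigma)\eta,\eta\rangle\ge\frac1{36}$. By compactness, adding $2K\eta_1^2$ with $K$ large makes this expression positive on the whole set. Thus

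$$\sigma\in\Sigma,\quad\eta\ne0,\quad\langle\nabla_x\psi_u(\sigma),\eta\rangle=0\quad\Longrightarrow\quad\langle\nabla^2_{xx}f(\sigma)\eta,\eta\rangle>0.\tag{5.4}$$

Now let $(x',u',-v')\in N_\Gamma(0)$ with $v'\ne0$. There are two cases.

Suppose it is a limit of regular normals at points other than the origin. Write these points as rescalings of points $\sigma^\nu\in\Sigma$ by factors $\tau^\nu\searrow0$, and pass to a subsequence with $\sigma^\nu\to\sigma$. The normals satisfy

$$x'^\nu=\nabla^2_{xx}f(\sigma^\nu)v'^\nu,\qquad\tau^\nu u'^\nu=\langle\nabla_x\psi_u(\sigma^\nu),v'^\nu\rangle.$$

In the limit, (5.4) gives $\langle x',v'\rangle>0$.

Otherwise it is a regular normal at the origin, since the regular normals there form a closed set. It is then orthogonal to the line $\{(\tau v',0,\tau\nabla_xf(v',0))\mid\tau\in\mathbb R\}$, which lies in $\Gamma$. By Euler's identity, $\langle x',v'\rangle=2f(v',0)>0$. So (a) holds.

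Finally, (5.3) with $t=u=0$ shows that

$$f_{22}(x_1,0,0)=\tfrac14-\tfrac1{\sqrt{10}}<0\quad\text{for }x_1\ne0.$$

For small $v_1\ne0$, the set $M_\delta(0,(v_1,0))$ is nonempty and lies in the open $\delta$-ball, because $0$ is the only minimizer of $f(\cdot,0)$. It does not contain $0$, where $\nabla_xf$ vanishes, and by the last inequality it contains no other point with $x_2=0$. It is symmetric under $x_2\mapsto-x_2$, so it has at least two points. $\square$
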